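# The Width of the Universal Prediction Band: a $(4/3)^{d/2}$ Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semi-definite program of Liang (2022) selects the prediction band of smallest trace that covers the training data. The constant band at the largest residual covers the same data. We ask how much wider than this trivial band the semi-definite band can be. For every nonnegative, nonincreasing, integrable radial kernel on $\mathbb R^d$, the answer is $(4/3)^{d/2}$ up to a polynomial factor, and for Matérn kernels up to a constant factor. For the Gaussian kernel it lies between $\sqrt{15/16}\,(4/3)^{d/2}$ and $(4/3)^{d/2}$ in every dimension. The lower constant is asymptotically exact, and we also determine the dependence on the sample size. The excess width occurs on i.i.d. homoscedastic data and survives both infinite data and exact calibration. It arises because the fitted sum of squares collapses to a single square, whose root is the potential of a positive measure.

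***Keywords***— Prediction band, semi-definite programming, sum-of-squares, maximum principle, curse of dimensionality.

## 1 Introduction

A prediction band is judged by its coverage and by its width. Liang (2022) introduced a nonparametric, heteroscedastic band computed by a semi-definite program (SDP) and gave a non-asymptotic coverage theorem for it. The case for its width rests on two informal arguments. Kernel sums of squares can approximate any smooth positive variance function, and the trace being minimized is a measure of the band's size.

This paper tests those arguments against the simplest competitor, the constant band that just covers every training residual. We ask: *can the minimum-trace band be wider than the constant band, and by how much?* We show that: (a) it can be wider by a factor exponential in the dimension, (b) the exponent is the same for all standard light-tailed radial kernels, and (c) neither more data nor calibration removes the excess.

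### 1.1 The Semi-definite Program and its Overshoot

Let $K$ be a positive-definite kernel on $\mathbb R^d$, with reproducing kernel Hilbert space $\mathcal H$ and feature map $\phi_x=K(\cdot,x)$. Given data $(x_i,y_i)_{i=1}^n$ and a predictor $\mathsf m_0$, write $e_i=y_i-\mathsf m_0(x_i)$. Let $\mathbf K$ be the kernel matrix and $\mathsf K_x=(K(x,x_i))_{i\le n}$. Liang's program is

$$
\min_{\mathbf B\succeq0}\ \operatorname{Tr}(\mathbf K\mathbf B)\quad\text{s.t.}\quad\langle \mathsf K_{x_i},\mathbf B\mathsf K_{x_i}\rangle\ge e_i^2,\quad i=1,\dots,n. \tag{1}
$$

A solution $\widehat{\mathbf B}$ gives $\widehat{\mathsf v}(x)=\langle\mathsf K_x,\widehat{\mathbf B}\mathsf K_x\rangle$ and the band $\mathsf m_0(x)\pm\sqrt{(1+\delta)\widehat{\mathsf v}(x)}$, where $\delta\ge-1$ is a calibration parameter. We define the **overshoot** of the kernel by

$$
\mathsf W_n(K):=\sup\frac{\sqrt{\widehat{\mathsf v}(x)}}{\max_i|e_i|},\qquad \mathsf W(K):=\sup_n\mathsf W_n(K).
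$$

The first supremum runs over $x\in\mathbb R^d$, over data sets of size $n$ with some nonzero residual, and over optimal solutions of (1). The overshoot is unchanged by an invertible linear change of coordinates, so it does not depend on the lengthscales of the kernel.

### 1.2 A First Illustration

Take the Gaussian kernel $K(x,x')=e^{-|x-x'|^2/2}$ and the two-level factorial design $\{\pm r\}^d$ with $r^2=\frac12\log3$. Suppose every residual is $\pm1$. By symmetry and Prop. 4 below, $\sqrt{\widehat{\mathsf v}}$ is an equally weighted sum of the $\phi_{x_i}$, and

$$
\sqrt{\widehat{\mathsf v}(0)}=\Big(\frac{2e^{-r^2/2}}{1+e^{-2r^2}}\Big)^d=\Big(\frac{3^{3/4}}2\Big)^d\approx1.14^d .
$$

With ten factors, the half-width at the center is about $3.7$, although no residual exceeds $1$. Further runs at the center with residuals of at most $1$ change nothing, because their constraints are slack. Table 1 shows that this example is not far from the worst case.

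*Table 1: Gaussian kernel. The entries are values of the formulas in Theorems 1 and 2.*

| $d$ | 1 | 5 | 10 | 20 | 50 |
|---|---|---|---|---|---|
| Lower bound on $\mathsf W$ | 1.118 | 1.987 | 4.08 | 17.19 | 1286 |
| Upper bound on $\mathsf W$ | 1.155 | 2.053 | 4.22 | 17.76 | 1329 |
| Saturation sample size $n_\star$ | 2 | 11 | 119 | $1.4\cdot10^4$ | $2.3\cdot10^{10}$ |

### 1.3 One Square, Potentials and Connections to Literature

**One Square.** Prop. 4 shows that when $K$ is pointwise positive, every solution of (1) has $\widehat{\mathsf v}=\hat f^{\,2}$, where

$$
\hat f:=\arg\min\big\{\|f\|_{\mathcal H}^2:\ f(x_i)\ge|e_i|\ \ \forall i\big\}=\sum_i a_i\phi_{x_i},\qquad a_i\ge0. \tag{2}
$$

The SDP is therefore a quadratic program in $n$ variables, a weighted form of the hard-margin one-class support vector machine (Schölkopf et al., 2001). It finds one factor, however many generated the variance. Sums of squares were advocated partly because nonnegative kernel mixtures are not universal approximators (Marteau-Ferey et al., 2020). Trace minimization returns exactly such a mixture as the half-width.

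The mechanism is the Perron–Frobenius theorem, and it has classical relatives. Program (1) has the form of the multicast beamforming relaxation of Sidiropoulos et al. (2006). Sign conditions are known to make such relaxations exact (Kim and Kojima, 2003). The same positivity underlies Reiersøl's theorem in factor analysis (see Ning et al., 2015). For us, (2) is the starting point of the width analysis.

**Maximum Principles.** In the language of potential theory, $\hat f$ is the potential of the measure $\sum_ia_i\delta_{x_i}$, and it is at most $\max_i|e_i|$ on the support of that measure. Conversely, every nonnegative mixture $f$ solves (2) for the data $e_i=f(x_i)$. So $\mathsf W(K)$ is the best constant, over finitely supported measures, in the weak maximum principle of Ugaheri (1950). That principle says that a potential bounded by $1$ on its support is bounded everywhere by a constant depending only on $d$ (Adams and Hedberg, 1996, Sec. 2.6).

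The classical proof divides space into cones. Its greedy form takes the nearest atom, discards all atoms within $60^\circ$ of it, and repeats. This bounds the constant by the kissing number of $\mathbb R^d$, and hence by $2^{(0.401+o(1))d}$ (Kabatiansky and Levenshtein, 1978). We use positive definiteness to obtain $(4/3)^{d/2}\approx2^{0.2075d}$, and show that this exponent is attained by each integrable kernel. To reach it through the kissing number, one would have to prove that the classical lower bound for that number has the right exponent (see Jenssen et al., 2018).

### 1.4 Literature Review

**Sum-of-Squares Prediction Bands.** Fan et al. (2023) replace the objective in (1) by the average squared width, keep the trace as a constraint, and prove width guarantees for that program. Allain et al. (2025, 2026) add width and Frobenius penalties and conformalize the result. These are different estimators, and our lower bounds do not apply to them. Our results give a quantitative reason for changing the objective. We know of no published comparison between the width of the original band and the residuals it covers.

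**Radial Kernels in High Dimensions.** The number $2/\sqrt3$ comes from the measure of a $60^\circ$ spherical cap. The same geometry drives the lower bounds of Aldaz (2005) for maximal operators. For Gaussian mixtures, Zickert and Yarman (2019) study the location of the modes relative to the centers. Theorem 1(c) bounds their height: a mixture with common covariance never exceeds $(4/3)^{d/2}$ times its largest value at a center.

## 2 Theory for the Width

Throughout, $C$ and $c$ denote positive absolute constants. We use two assumptions.

- **[S1]** (Radial kernel) $K(x,x')=k(|x-x'|)$ is positive definite on $\mathbb R^d$, where $k$ is continuous, nonnegative and nonincreasing, with $k(0)=1$.
- **[S2]** (Integrable tail) $\int_0^\infty k(r)r^{d-1}dr<\infty$.

**Discussion of Assumptions.** Gaussian, Laplace, Matérn and Wendland kernels satisfy both. Kernels that change sign, such as the linear kernel, are not covered. The first two theorems make no assumption on the data.

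**Theorem 1.**

*(a) Under [S1] and [S2],*
$$
\tfrac12\,(4/3)^{d/2}\ \le\ \mathsf W(K)\ \le\ Cd^{5/2}\,(4/3)^{d/2}.
$$
*The upper bound needs only [S1].*

*(b) For the Matérn kernel of smoothness $\nu>0$, we have $\mathsf W(K)\le C_\nu(4/3)^{d/2}$, where $C_\nu$ depends only on $\nu$.*

*(c) For the Gaussian kernel and every $d\ge1$,*
$$
\sqrt{15/16}\,(4/3)^{d/2}\ \le\ \mathsf W(K)\ \le\ (4/3)^{d/2}.
$$
*Moreover, $\mathsf W(K)/(4/3)^{d/2}\to\sqrt{15/16}$ as $d\to\infty$.*

To state the dependence on $n$, define for $\rho\in[0,1)$

$$
s_\rho:=\frac{d\rho}{1-\rho^2},\qquad w(\rho):=\frac{e^{(1/2-\rho)s_\rho}}{(1-\rho^2)^{d/2}},\qquad N(\rho):=e^{s_\rho/2}w(\rho)=\frac{e^{d\rho/(1+\rho)}}{(1-\rho^2)^{d/2}}.
$$

The function $N$ increases from $N(0)=1$. Since $(\log w)'=(\frac12-\rho)\,ds_\rho/d\rho$, the function $w$ has its unique maximum at $w(\frac12)=(4/3)^{d/2}$.

**Theorem 2.** *Let $K$ be the Gaussian kernel, and let $\rho_n$ be the largest $\rho\in[0,\frac12]$ with $N(\rho)\le n$. For all $n,d\ge1$,*
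$$
0.49\,w(\rho_n)\le\mathsf W_n(K)\le2\,w(\rho_n).
$$

### 2.1 What the Theorems Entail

**Universality.** Smoothness does not affect the exponent. Analytic, rough and compactly supported kernels all overshoot by $(4/3)^{d/2+O(\log d)}$. For the Gaussian kernel, the two bounds differ by less than $3.3\%$ in every dimension.

**Sample Size.** When $\rho_n<\frac12$, we have $\rho_n\le3\log n/(2d)$ and $w(\rho_n)=\sqrt n\,\exp(-O(\log^2n/d))$. The overshoot is thus of order $\sqrt n$ when $d\ge\log^2n$. It saturates at $n_\star=N(\frac12)\approx1.61^d$.

**Learning the Mean.** Liang's second program also optimizes a mean function $\mathsf m$, with penalty $\gamma\|\mathsf m\|^2$. Its variance part solves (1) for the fitted residuals, so our upper bounds apply. The lower bounds of Theorem 1 also apply for $\gamma>0$: observe each design point twice, with responses $\pm1$, so that the fitted mean is zero.

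**Heavy-Tailed Kernels.** Assumption [S2] cannot be dropped, and this suggests a remedy. If $z$ is the atom nearest to $x$, then $|y-z|\le2|y-x|$ for every atom $y$. Hence $\mathsf W(K)\le\sup_rk(r)/k(2r)$ for positive $k$. This is the standard quasi-metric bound (Quinn and Verbitsky, 2018, Lemma 3.5). The rational quadratic kernel $(1+r^2)^{-\tau}$ therefore has overshoot at most $4^\tau$ in every dimension.

### 2.2 Calibration and the Large-Sample Band

Calibration rescales the whole band, so one might hope that it removes the overshoot on random data. We examine this in a scale model.

- **[S3]** (Scale model) The pairs $(x_i,e_i)$ are i.i.d. copies of $(\mathbf x,\sigma(\mathbf x)\varepsilon)$. The law of $\mathbf x$ has compact support $\mathcal X$, and $\sigma>0$ is continuous. The noise $\varepsilon$ is independent of $\mathbf x$ and has no atom at $0$. The maximum $\varepsilon_n^\star=\max_{i\le n}|\varepsilon_i|$ satisfies $\varepsilon_n^\star/b_n\to1$ in probability for some constants $b_n>0$.

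Bounded, Gaussian and Laplace noise all satisfy the last condition. Write $K\mu=\int\phi_x\,d\mu(x)$ and

$$
f_\sigma:=\arg\min\{\|f\|_{\mathcal H}:\ f\ge\sigma\text{ on }\mathcal X\}.
$$

Call the band *exactly calibrated* if $\delta$ is the smallest value giving coverage at least $1-\alpha$, conditionally on the training data. Any other $\delta$ with this coverage gives a band at least as wide.

**Theorem 3 (Calibration).** *Assume [S1], [S3] and $k>0$. Let $n\to\infty$ with $K$ and $\alpha\in(0,1)$ fixed.*

*(a) $\sqrt{\widehat{\mathsf v}}/\varepsilon_n^\star\to f_\sigma$ uniformly, in probability. The limit is the unique function $K\mu$, with $\mu$ a finite nonnegative measure on $\mathcal X$, such that $K\mu\ge\sigma$ on $\mathcal X$ with equality $\mu$-a.e. In particular, the limit is proportional to $\sigma$ on $\mathcal X$ if and only if $\sigma$ is the potential of a finite nonnegative measure on $\mathcal X$.*

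*(b) The exactly calibrated half-width converges in the same sense to $c_\alpha f_\sigma$, where $c_\alpha$ is the $(1-\alpha)$-quantile of $\sigma(\mathbf x)|\varepsilon|/f_\sigma(\mathbf x)$.*

*(c) Assume also [S2], $\sigma\equiv1$ and $\alpha<\frac12$. Let $q_\alpha$ be the $(1-\alpha)$-quantile of $|\varepsilon|$, which is the half-width of the exactly calibrated constant band. Then*
$$
\frac{q_{2\alpha}}{4q_\alpha}\,(4/3)^{d/2}\ \le\ \sup_{\text{law of }\mathbf x}\ \frac{\mathbb E[c_\alpha f_1(\mathbf x)]}{q_\alpha}\ \le\ \mathsf W(K).
$$

The same exponent therefore governs the worst-case *average* length after calibration. For the Gaussian kernel, $K\mu$ is analytic and vanishes at infinity, so it cannot equal $1$ on an open set. The band is then inconsistent for homoscedastic noise whenever $\mathcal X$ has an interior point, even for $d=1$. The proof of Theorem 3 is in Section A.2.

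### 2.3 Intuition and Proofs

Place the data on a sphere. A data point is closer than the center only to the data within $60^\circ$ of it, and these make up a fraction of roughly $(3/4)^{d/2}$. The center receives a contribution from all of the data. At a suitable radius, this imbalance is the overshoot. The upper bounds show that no other configuration, including one spread over many scales, does much better.

**Step 0: Reduction.** By Prop. 4, the largest value of $\sqrt{\widehat{\mathsf v}(x)}$ over optimal solutions is $\hat f(x)$. Translate and rescale so that $x=0$ and $\max_i|e_i|=1$. Let $S=\{i:a_i>0\}$, and call the $x_i$ with $i\in S$ the atoms. Then

$$
a_i\le\hat f(x_i)=|e_i|\le1\quad(i\in S),\qquad \hat f(0)=\sum_{i\in S}\pi_i,\quad\text{where }\pi_i:=a_ik(|x_i|). \tag{3}
$$

For $I\subseteq S$, write $a(I)$ and $\pi(I)$ for the corresponding sums. Let $\theta,\theta'$ be independent uniform unit vectors, and put $T=\langle\theta,\theta'\rangle$ and $D=|\theta-\theta'|$. For $d\ge2$, the density of $T$ is $c_d(1-t^2)^{(d-3)/2}$, with $c_d\sim\sqrt{d/2\pi}$. Integrating over $[\frac12,\frac12+\frac1{4d}]$ gives

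$$
\kappa_d:=\mathbb P(T\ge\tfrac12)\ge c\,d^{-1/2}(3/4)^{d/2}, \tag{4}
$$

which also holds for $d=1$.

**Step 1: The lower bound in Theorem 1(a).** Take all $x_i$ on the sphere of radius $r$ and all $|e_i|=1$. Then $\|\hat f\|^2=\sum_ia_i$, so $\hat f(0)=k(r)\|\hat f\|^2$. Feasibility and Cauchy–Schwarz give

$$
1\le\Big\langle\hat f,\frac1n\sum_i\phi_{x_i}\Big\rangle^2\le\|\hat f\|^2\cdot\frac1{n^2}\sum_{i,j}K(x_i,x_j).
$$

For independent uniform $x_i$, the last factor has mean at most $1/n+\mathbb Ek(rD)$. Some design does at least as well as the mean, so

$$
\mathsf W_n(K)\ge\frac{k(r)}{1/n+\mathbb Ek(rD)},\qquad\mathsf W(K)\ge R(r):=\frac{k(r)}{\mathbb Ek(rD)}. \tag{5}
$$

We claim that

$$
R(r)\ge\max\{1,\tfrac12(4/3)^{d/2}\}\quad\text{for some }r\ge0. \tag{6}
$$

For $d\le4$, take $r=0$. For $d\ge5$, put $b=(d-1)/2$ and integrate the inequality $k(r)\le(\sup R)\,\mathbb Ek(rD)$ against $r^{4b/3-1}dr$. The integral of the left side is positive, and it is finite by [S2]. After a change of variables it cancels, leaving $1\le(\sup R)\,\mathbb ED^{-4b/3}$. Since $D^2/4\sim\mathrm{Beta}(b,b)$,

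$$
\mathbb ED^{-4b/3}=2^{-4b/3}\,\frac{\Gamma(b/3)\Gamma(2b)}{\Gamma(b)\Gamma(4b/3)}\le\sqrt2\,(3/4)^b\,e^{1/(4b)}.
$$

Here we used Stirling's formula $\Gamma(z)=\sqrt{2\pi/z}\,(z/e)^ze^{\vartheta(z)}$, where $\vartheta$ is decreasing and $0<\vartheta(z)<1/(12z)$. Thus $\sup R\ge\sqrt{3/8}\,e^{-1/8}(4/3)^{d/2}>\frac12(4/3)^{d/2}>1$, which proves (6).

**Step 2: The upper bound in Theorem 1(a).** We bound the mass of a ball, then the contribution of an annulus, and then the number of annuli that matter.

*Balls.* Suppose the atoms in a nonempty $I\subseteq S$ lie in a closed ball of radius $r$. We claim that

$$
a(I)\,k(r)\le1/\kappa_d. \tag{7}
$$

For this claim, move the origin to the center of the ball. Let $U,U'$ be independent Haar orthogonal matrices. By (3), rotation invariance and Jensen's inequality,

$$
a(I)\ge\Big\|\sum_{i\in I}a_i\phi_{x_i}\Big\|^2\ge\Big\|\mathbb E\sum_{i\in I}a_i\phi_{Ux_i}\Big\|^2=\sum_{i,j\in I}a_ia_j\,\mathbb Ek(|Ux_i-U'x_j|).
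$$

Two points of the ball whose directions differ by at most $60^\circ$ are within distance $r$. So each expectation is at least $\kappa_dk(r)$, and (7) follows.

*Annuli.* Suppose $r\le|x_i|\le3r$ for all $i\in I$. If $k(r)=0$, then $\pi(I)=0$. Otherwise, consider the mass of $\{i\in I:k(|x_i|)>u\}$. It is at most $1/(\kappa_du)$, by (7) for the smallest centered ball containing these atoms. It is also at most $7^d/(\kappa_dk(r))$, because $7^d$ balls of radius $r$ cover the annulus. Integrating in $u$,

$$
\pi(I)\le\frac1{\kappa_d}\int_0^{k(r)}\min\Big\{\frac1u,\frac{7^d}{k(r)}\Big\}\,du=\frac{1+d\log7}{\kappa_d}. \tag{8}
$$

*The number of scales.* If $0$ is an atom, then $\hat f(0)\le1$. Otherwise, remove the atoms in rounds. In round $j$, let $z_j$ be a remaining atom nearest to the origin, and remove two groups of remaining atoms $y$:

- those with $|y|\le3|z_j|$, whose contribution to $\hat f(0)$ is bounded by (8);
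- those with $|y-z_j|\le|y|$, which contribute at most $\hat f(z_j)\le1$ because $k$ is nonincreasing.

Suppose there are $L$ rounds. For $i<j$, the atom $z_j$ survived round $i$, so $2\langle z_i,z_j\rangle<|z_i|^2$. Also $|z_j|>3^{j-i}|z_i|$. The Gram matrix $\mathbf G$ of the unit vectors $z_j/|z_j|$ therefore satisfies $\mathbf G_{ij}<\frac123^{-|i-j|}$ for $i\ne j$.

Split the off-diagonal entries by sign, as $\mathbf G=\mathbf I+\mathbf G_+-\mathbf G_-$ with $\mathbf G_\pm$ entrywise nonnegative. Row sums give $\|\mathbf G_+\|\le\frac12$. Since $\mathbf G\succeq0$, the top eigenvalue of $\mathbf G_-$ is at most $\frac32$. By Perron–Frobenius, that eigenvalue equals $\|\mathbf G_-\|$. Hence $\|\mathbf G\|\le3$. As $\mathbf G$ has rank at most $d$, we get $L=\operatorname{Tr}\mathbf G\le3d$. With (4),

$$
\hat f(0)\le3d\Big(1+\frac{1+d\log7}{\kappa_d}\Big)\le Cd^{5/2}(4/3)^{d/2}.
$$

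**Step 3: Upper bounds from the dual certificate.** Since $|e_i|\le1$, Prop. 4(i) gives a comparison principle:

$$
\pi(I)\le\|g\|_{\mathcal H}^2\quad\text{whenever }g(x_i)^2\ge k(|x_i|)\text{ for all }i\in I. \tag{9}
$$

If $k(|\cdot|)$ and $g$ are the characteristic functions of symmetric densities $p_K>0$ and $p_g$, then $\|g\|_{\mathcal H}^2=\int p_g^2/p_K$, and $g\in\mathcal H$ when this is finite (Wendland, 2005, Theorem 10.12).

*Gaussian kernel.* For $g_\rho(x)=e^{-(1-\rho)|x|^2/2}$, the formula gives $\|g_\rho\|^2=(1-\rho^2)^{-d/2}$. Also $k(|x|)=e^{(1/2-\rho)|x|^2}g_\rho(x)^2$. Taking $\rho=\frac12$ in (9) proves $\mathsf W(K)\le(4/3)^{d/2}$. Taking multiples of $g_\rho$ gives

$$
\pi(\{i:|x_i|^2\le s_\rho\})\le w(\rho)\ \ \text{if }\rho\le\tfrac12,\qquad\pi(\{i:|x_i|^2\ge s_\rho\})\le w(\rho)\ \ \text{if }\rho\ge\tfrac12. \tag{10}
$$

*Matérn kernels.* The profile $k_\nu$ does not depend on $d$, and $k_\nu(r)\asymp_\nu(1+r)^{\nu-1/2}e^{-r}$. Its spectral density is proportional to $(1+|\omega|^2)^{-\nu-d/2}$. Put $\nu'=\nu/2+1/4$ and $g(x)=k_{\nu'}(|x|/2)$, so that $k_\nu(|x|)\le C_\nu g(x)^2$. In the variable $z=|\omega|^2$, with $B$ the beta function,

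$$
\|g\|^2=\frac{B(d/2,\nu)}{16^{\nu'}B(d/2,\nu')^2}\int_0^\infty\Big[\frac{z(1+z)}{(z+1/4)^2}\Big]^{d/2}\frac{(1+z)^\nu}{z\,(z+1/4)^{\nu+1/2}}\,dz.
$$

The prefactor is $O_\nu(d^{2\nu'-\nu})=O_\nu(\sqrt d)$. The bracket equals $\frac43\big(1-(\frac{2z-1}{4z+1})^2\big)$, and the integral converges already for $d=1$. By Laplace's method at $z=\frac12$, the integral is $O_\nu(d^{-1/2}(4/3)^{d/2})$. With (9), this proves Theorem 1(b).

**Step 4: The Gaussian lower bound and Theorem 2.** Define

$$
H_\rho(t):=(1-\rho^2)^{-d/2}e^{s_\rho(t-\rho)}=w(\rho)\,e^{s_\rho(t-1/2)},\qquad m_d(\rho):=\mathbb EH_\rho(T). \tag{11}
$$

For $r^2=s_\rho$, we have $\mathbb Ek(rD)/k(r)=\mathbb Ee^{s_\rho(T-1/2)}=m_d(\rho)/w(\rho)$. So (5) becomes

$$
\mathsf W_n(K)\ge\frac{w(\rho)}{N(\rho)/n+m_d(\rho)}.
$$

Prop. 5 gives $m_d(\rho)\le\sqrt{16/15}$ for $\rho\le\frac12$. Taking $\rho=\frac12$ and $n\to\infty$ proves the lower bound in Theorem 1(c). Taking $\rho=\rho_n$ proves the lower bound in Theorem 2.

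If $\rho_n=\frac12$, the upper bound in Theorem 2 follows from Step 3. Otherwise $n=N(\rho_n)$. By (10), the atoms with $|x_i|^2\le s_{\rho_n}$ contribute at most $w(\rho_n)$. Since $a_i\le1$, the others contribute at most $ne^{-s_{\rho_n}/2}=w(\rho_n)$.

**Step 5: The constant $\sqrt{15/16}$.** Fix a small $\eta\in(0,\frac14)$. Define $\rho_i$ by $|x_i|^2=s_{\rho_i}$, and let $I=\{i\in S:|\rho_i-\frac12|<\eta\}$. By (10), the atoms outside $I$ contribute at most $w(\frac12-\eta)+w(\frac12+\eta)$. This is $o((4/3)^{d/2})$, because $w^{1/d}$ does not depend on $d$.

For $i,j\in I$, put $\theta_i=x_i/|x_i|$, $t_{ij}=\langle\theta_i,\theta_j\rangle$ and $\Delta_{ij}=|x_i|^2-|x_j|^2$. By (3),

$$
\sum_{j\in I}\pi_j\,e^{\langle x_i,x_j\rangle-|x_i|^2/2}\le1.
$$

Multiply by $\pi_i$, sum over $i\in I$, and symmetrize:

$$
\pi(I)\ge\sum_{i,j\in I}\pi_i\pi_j\exp\Big(|x_i||x_j|\,t_{ij}-\frac{|x_i|^2+|x_j|^2}4\Big)\cosh\frac{\Delta_{ij}}4. \tag{12}
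$$

Let $\rho_{ij}=\sqrt{\rho_i\rho_j}$, and consider the three numbers $|x_i||x_j|$, $\frac12(|x_i|^2+|x_j|^2)$ and $s_{\rho_{ij}}$. After division by $d$, each is a fixed smooth symmetric function of $(|x_i|^2/d,|x_j|^2/d)$ on a compact square. The three functions agree on the diagonal, so by symmetry their gradients agree there too. Any two of the numbers therefore differ by at most $C\Delta_{ij}^2/d$.

The exponent in (12) is thus at least $s_{\rho_{ij}}(t_{ij}-\frac12)-C\Delta_{ij}^2/d$. Now $|\Delta_{ij}|\le C\eta d$ and $\log\cosh(\Delta/4)\ge c\min\{\Delta^2,|\Delta|\}$. For small $\eta$ and large $d$, the hyperbolic cosine absorbs the error. By (11) and $w\le(4/3)^{d/2}$,

$$
\pi(I)\ge(3/4)^{d/2}\sum_{i,j\in I}\pi_i\pi_jH_{\rho_{ij}}(t_{ij}). \tag{13}
$$

Let $h_\beta$, $\beta\in\mathbb N_0^d$, be the orthonormal Hermite polynomials for the standard Gaussian measure. Mehler's formula states that

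$$
\sum_\beta\rho^{|\beta|}h_\beta(z)h_\beta(z')=(1-\rho^2)^{-d/2}\exp\Big(\frac{2\rho\langle z,z'\rangle-\rho^2(|z|^2+|z'|^2)}{2(1-\rho^2)}\Big).
$$

At $z=\sqrt d\,\theta$ and $z'=\sqrt d\,\theta'$, the right side is $H_\rho(\langle\theta,\theta'\rangle)$. This has two consequences. First, $m_d(\rho)=\sum_\beta\rho^{|\beta|}(\mathbb Eh_\beta(\sqrt d\,\theta))^2$ is nondecreasing in $\rho$. Second, the double sum in (13) equals

$$
\sum_\beta\Big(\sum_{i\in I}\pi_i\,\rho_i^{|\beta|/2}h_\beta(\sqrt d\,\theta_i)\Big)^2.
$$

This quantity is unchanged by a common rotation of the $\theta_i$. Averaging over rotations and applying Jensen's inequality, it is at least

$$
\sum_{i,j\in I}\pi_i\pi_j\,m_d(\rho_{ij})\ge\pi(I)^2\,m_d(\tfrac12-\eta).
$$

Hence $\pi(I)\le(4/3)^{d/2}/m_d(\frac12-\eta)$, uniformly over data sets. By Prop. 5,

$$
\limsup_{d\to\infty}\frac{\mathsf W(K)}{(4/3)^{d/2}}\le\sqrt{1-(\tfrac12-\eta)^4}.
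$$

Letting $\eta\to0$ completes the proofs of Theorems 1 and 2. ∎

## 3 Worked Examples

Theorem 3(a) lets us compute limiting bands exactly. Both examples use the Gaussian kernel and $\sigma\equiv1$. The limit $n\to\infty$ is taken first.

### 3.1 Designs on a Ball

Let $\mathcal X$ be the ball of radius $r=\sqrt{2d/3}$, which is the order of the norm of $d$ standardized covariates. Put $M(s)=\mathbb Ee^{sT}$. The uniform measure on the boundary, scaled to have potential $1$ there, has potential

$$
e^{(r^2-|x|^2)/2}\,\frac{M(r|x|)}{M(r^2)}.
$$

Equation (15) below gives $M'(s)/M(s)\le s/d$. Since $r^2<d$, the potential decreases in $|x|$. It is therefore at least $1$ on the ball, and equals $f_1$. By Step 4, for *every* design with this support, the limiting band is at least $\sqrt{15/16}\,(4/3)^{d/2}$ times wider at the center than at the boundary.

The cost at a typical point depends on where the design puts its mass. Under the uniform design, $|\mathbf x|=rV^{1/d}$ with $V$ uniform on $[0,1]$. As $d\to\infty$, both $\frac12(r^2-|\mathbf x|^2)$ and $r^2-r|\mathbf x|$ tend to $\frac23\log(1/V)$. The law of $T$ tilted by $e^{r^2T}$ concentrates at $\frac12$, so $f_1(\mathbf x)\to V^{-1/3}$. Here the width at a typical point is not exponentially large. It follows a Pareto law, although the noise level is constant.

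### 3.2 The Uniform Design on a Cube

Let $\mathbf x$ be uniform on $[-1,1]^d$. The function $\psi(t)=e^{(1-t^2)/2}\cosh t/\cosh1$ is the potential of two equal masses at $\pm1$. It decreases in $|t|$ and equals $1$ at $\pm1$. Hence $f_1(x)=\prod_j\psi(x^{(j)})$, a product over the coordinates.

Let $\ell$ and $\tau^2>0$ be the mean and variance of $\log\psi(\mathbf x^{(1)})$. By the central limit theorem, $\log c_\alpha=-d\ell+(\Phi^{-1}(1-\alpha)+o(1))\tau\sqrt d$. Therefore

$$
\frac{\mathbb E[c_\alpha f_1(\mathbf x)]}{q_\alpha}=\exp\Big(d\,\big(\log\mathbb E\psi-\mathbb E\log\psi\big)+O(\sqrt d)\Big).
$$

The rate is positive by Jensen's inequality, though it is small because $\psi$ varies by less than $7\%$.

Moreover, $\log(c_\alpha f_1(\mathbf x))/(\tau\sqrt d)$ is asymptotically normal with mean $\Phi^{-1}(1-\alpha)$ and variance $1$. So the conditional coverage at $\mathbf x$ converges in law to a Bernoulli$(1-\alpha)$ variable. Asymptotically, the calibrated band covers nothing on a fraction $\alpha$ of the cube and everything on the rest.

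## 4 Summary

For a positive kernel, the minimum-trace band uses one square, and its half-width is the potential of a positive measure. The band therefore estimates the minimum-norm majorant of the noise level, and its worst-case width is the constant in a maximum principle. That constant has exponential order $(4/3)^{d/2}$ for every kernel satisfying [S1] and [S2]. For the Gaussian kernel we found its leading constant and its dependence on $n$.

These results concern a kernel fixed in advance, and they leave the coverage of the band intact. They do not rule out gains from tuning the lengthscale to the data. Two questions remain open: whether a sphere is exactly extremal for the Gaussian kernel in each dimension, and how much of the factor $d^{5/2}$ in Theorem 1(a) is needed.

## A Appendix

### A.1 Remaining Propositions

**Proposition 4 (One square).** *Let $K$ be positive definite and pointwise nonnegative, with $K(x,x)>0$. Suppose some $e_i\ne0$. The solution of (2) has the form $\hat f=\sum_ia_i\phi_{x_i}$ with $a_i\ge0$, and $\hat f(x_i)=|e_i|>0$ on $S=\{i:a_i>0\}$. Moreover:*

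*(i) $\sum_{i\in S}\frac{a_i}{|e_i|}\,g(x_i)^2\le\|g\|_{\mathcal H}^2$ for every $g\in\mathcal H$.*

*(ii) The matrix $aa^\top$ solves (1). Every solution of (1) satisfies $\widehat{\mathsf v}\le\hat f^{\,2}$, with equality everywhere if $K$ is pointwise positive.*

**Proof.** A large multiple of $\sum_i\phi_{x_i}$ is feasible for (2). The Karush–Kuhn–Tucker conditions give the stated form, with $\hat f(x_i)=|e_i|$ on $S$. For $i\in S$ we also have $\hat f(x_i)\ge a_iK(x_i,x_i)>0$.

(i) Put $\lambda_i=a_i/|e_i|$ and $\mathbf Q=\sum_{i\in S}\lambda_i\,\phi_{x_i}\otimes\phi_{x_i}$. The nonzero eigenvalues of $\mathbf Q$, with multiplicity, are those of the matrix $\mathbf N=(\sqrt{\lambda_i\lambda_j}\,K(x_i,x_j))_{i,j\in S}$. The positive vector $u_i=\sqrt{a_i|e_i|}$ satisfies $(\mathbf Nu)_i=\sqrt{\lambda_i}\,\hat f(x_i)=u_i$. Since $\mathbf N$ is entrywise nonnegative, for every $z$,

$$
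z^\top\mathbf Nz\le\frac12\sum_{i,j}\mathbf N_{ij}\Big(z_i^2\frac{u_j}{u_i}+z_j^2\frac{u_i}{u_j}\Big)=|z|^2.
$$

Thus $\mathbf Q\preceq\mathbf I$, which is (i).

(ii) Write a feasible $\mathbf B$ as a sum of rank-one positive semi-definite matrices. Its variance function is then $\mathsf v=\sum_lg_l^2$ with $g_l\in\mathcal H$, and $\operatorname{Tr}(\mathbf K\mathbf B)=\sum_l\|g_l\|^2$. By (i),

$$
\operatorname{Tr}(\mathbf K\mathbf B)\ge\sum_{i\in S}\lambda_i\mathsf v(x_i)\ge\sum_{i\in S}a_i|e_i|=\|\hat f\|^2. \tag{14}
$$

The feasible matrix $aa^\top$ attains this value.

For any optimal $\mathbf B$, equality in (14) forces $\mathbf Qg_l=g_l$ for all $l$, and $\mathsf v(x_i)=e_i^2$ on $S$. The vector-valued function $g=(g_l)_l$ therefore satisfies $g(x)=\sum_{i\in S}\lambda_iK(x,x_i)g(x_i)$. The triangle inequality gives $\sqrt{\mathsf v(x)}=|g(x)|\le\hat f(x)$.

If $K>0$, the top eigenvalue $1$ of $\mathbf N$ is simple by Perron–Frobenius. Since $\mathbf Q\hat f=\hat f$, each $g_l$ is a multiple of $\hat f$. Equality of the traces then gives $\mathsf v=\hat f^{\,2}$. ∎

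**Proposition 5 (Spherical average).** *For every $d\ge1$ and $\rho\in[0,\frac12]$, we have $m_d(\rho)\le(1-\rho^4)^{-1/2}$. For fixed $\rho\in[0,\frac12]$, we have $m_d(\rho)\to(1-\rho^4)^{-1/2}$ as $d\to\infty$.*

**Proof.** The radial function $x\mapsto\mathbb Ee^{\langle x,\theta\rangle}$ equals its own Laplacian. Hence $M(s)=\mathbb Ee^{sT}$ satisfies

$$
(s^{d-1}M')'=s^{d-1}M,\qquad M(0)=1,\quad M'(0)=0. \tag{15}
$$

Regard $\rho$ as a function of $s=s_\rho$, and write $u=\rho^2$. Then $\rho'(s)=(1-u)^2/(d(1+u))$. Define

$$
F(s):=e^{s\rho}(1-u)^{d/2}(1-u^2)^{-1/2}.
$$

The first claim is that $M\le F$ for $u\le\frac14$. Differentiating,

$$
A:=\frac{F'}F=\rho+\frac\zeta d,\qquad\zeta:=\frac{2\rho^3(1-u)}{(1+u)^2}.
$$

Using $(d-1)/s=(1-1/d)(1-u)/\rho$, expand $E:=A'+A^2+(d-1)A/s-1$, which is a quadratic polynomial in $1/d$. Its constant term is $u+(1-u)-1=0$. The coefficient of $1/d$ is

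$$
\frac{(1-u)^2}{1+u}-(1-u)+\frac{(1+u)\zeta}\rho=0.
$$

The coefficient of $1/d^2$ is

$$
\frac{(1-u)^2}{1+u}\,\partial_\rho\zeta+\zeta^2-\frac{(1-u)\zeta}\rho=\frac{4u(1-u)^2(1-4u)}{(1+u)^4},
$$

where we used $\rho\,\partial_\rho\zeta/\zeta=3-\frac{2u}{1-u}-\frac{4u}{1+u}$. So $E\ge0$ for $u\le\frac14$. On this range, (15) gives

$$
\big(s^{d-1}(F'M-FM')\big)'=s^{d-1}FME\ge0.
$$

The differentiated expression vanishes at $s=0$, so it is nonnegative. Thus $F/M$ is nondecreasing from the value $1$, which proves the first claim.

For the limit, write

$$
M(s_\rho)=c_d\int_{-1}^1(1-t^2)^{-3/2}e^{d\varphi(t)}dt,\qquad\varphi(t)=\frac{\rho t}{1-\rho^2}+\frac12\log(1-t^2).
$$

The function $\varphi$ is strictly concave, with its maximum at $t=\rho$ and $\varphi''(\rho)=-(1+\rho^2)/(1-\rho^2)^2$. Laplace's method gives

$$
m_d(\rho)=M(s_\rho)e^{-d\varphi(\rho)}\to(1-\rho^2)^{-3/2}|\varphi''(\rho)|^{-1/2}=(1-\rho^4)^{-1/2}.\qquad∎
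$$

### A.2 Proof of the Calibration Theorem

**Part (a).** Since $k>0$ and $\mathcal X$ is compact, the closed convex set $\mathcal C=\{f\in\mathcal H:f\ge\sigma\text{ on }\mathcal X\}$ is nonempty. Its minimum-norm point satisfies

$$
\|f-f_\sigma\|^2\le\|f\|^2-\|f_\sigma\|^2\qquad(f\in\mathcal C). \tag{16}
$$

By Prop. 4, $g_n:=\sqrt{\widehat{\mathsf v}}/\varepsilon_n^\star=\hat f/\varepsilon_n^\star$. The function $\varepsilon_n^\star f_\sigma$ is feasible for (2), so $\|g_n\|\le\|f_\sigma\|$.

Fix $\eta\in(0,\frac13)$. Bounded subsets of $\mathcal H$ are uniformly equicontinuous. We can therefore cover $\mathcal X$ by finitely many nonempty relatively open sets on which $\sigma$, and every function of norm at most $\|f_\sigma\|$, oscillates by at most $\eta\min\sigma$. Each set has positive design probability.

By [S3], $n\,\mathbb P(|\varepsilon|>(1-\eta/2)b_n)\to\infty$ and $\mathbb P(\varepsilon_n^\star\le(1+\eta/2)b_n)\to1$. So with probability tending to one, each set of the cover contains an $x_i$ with $|\varepsilon_i|\ge(1-\eta)\varepsilon_n^\star$. On this event, $g_n\ge(1-3\eta)\sigma$ on $\mathcal X$, and (16) gives

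$$
\Big\|\frac{g_n}{1-3\eta}-f_\sigma\Big\|^2\le\big((1-3\eta)^{-2}-1\big)\|f_\sigma\|^2.
$$

As $\eta$ is arbitrary, $g_n\to f_\sigma$ in probability in $\mathcal H$, and hence uniformly.

The description of $f_\sigma$ as a potential is of a classical kind (compare Fuglede, 1960), and we include the short argument. Choose an outcome and a subsequence along which $g_n\to f_\sigma$. By Prop. 4, $g_n=K\mu_n$ with $\mu_n\ge0$, and $g_n\le\sigma$ on the atoms of $\mu_n$. The mass of $\mu_n$ is therefore at most $\max\sigma/k(\operatorname{diam}\mathcal X)$. Along a further subsequence, $\mu_n$ converges weakly to some $\mu$. Then $K\mu=f_\sigma$ and

$$
\int(f_\sigma-\sigma)\,d\mu=\lim\int(g_n-\sigma)\,d\mu_n\le0.
$$

So $f_\sigma=\sigma$ holds $\mu$-a.e.

Conversely, suppose $K\mu\in\mathcal C$ and $K\mu=\sigma$ holds $\mu$-a.e. Then $\langle f-K\mu,K\mu\rangle=\int(f-\sigma)\,d\mu\ge0$ for every $f\in\mathcal C$, so $K\mu=f_\sigma$. Finally, $f_\sigma$ touches $\sigma$ somewhere, so it is proportional to $\sigma$ on $\mathcal X$ only if the two are equal there.

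**Part (b).** The exactly calibrated half-width is $c_{\alpha,n}g_n$, where $c_{\alpha,n}$ is the $(1-\alpha)$-quantile of $\sigma(\mathbf x)|\varepsilon|/g_n(\mathbf x)$ for a fresh pair. If $|g_n/f_\sigma-1|\le\eta$ on $\mathcal X$, then $c_\alpha/(1+\eta)\le c_{\alpha,n}\le c_\alpha/(1-\eta)$. The claim follows from (a).

**Part (c).** By (a), $1\le f_1\le\mathsf W(K)$ on $\mathcal X$. In particular $c_\alpha\le q_\alpha$, and the upper bound follows.

For the lower bound, take $r$ from (6). Let the design put mass $\frac12$ at the origin and spread mass $\frac12$ uniformly on the sphere of radius $r$. The uniform probability measure on that sphere, divided by $\mathbb Ek(rD)$, has potential $1$ on the sphere and $R(r)\ge1$ at the origin. By (a), this potential is $f_1$, so

$$
\mathbb Ef_1(\mathbf x)\ge\tfrac12R(r)\ge\tfrac14(4/3)^{d/2}.
$$

The coverage requirement gives $1-\alpha\le\frac12+\frac12\mathbb P(|\varepsilon|\le c_\alpha)$, and hence $c_\alpha\ge q_{2\alpha}$. Multiplying the two bounds completes the proof. ∎
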